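# NOISE LIMITS FOR A DECOMPOSITION OF THREE-WAY ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Leurgans, Ross, and Abel, often called Jennrich's algorithm, decomposes an array of rank $F$ by finding a real weighted sum of its $K$ slabs that has $F$ distinct real eigenvalues relative to the unweighted sum. The amount of noise that can leave no such weights is determined, up to logarithmic factors, for well-conditioned $F$-by-$F$-by-$K$ models. For terms of unit size, the worst-case answer is $1/F$ in Frobenius norm. At this noise level an array is constructed in which every nonsingular real pencil has a nonreal eigenvalue, and below it random weights succeed for every $K$. For a random model with independent normal noise and $C\log F\le K\le F/\log^5F$, suitable weights first disappear at a standard deviation near $K/F^2$. Random complex weights tolerate noise of Frobenius norm nearly $F^{-1/4}$, and so can succeed when no real weights do.

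**Key words.** array rank, Jennrich's algorithm, matrix pencils, perturbation bounds, lower bounds

**AMS subject classifications.** 15A69, 15A22, 60B20, 62H25

## 1. Introduction.

This paper shows how far the decomposition of Leurgans, Ross, and Abel [13] can be improved by a better choice of its weights. The decomposition recovers the parameters of a trilinear model [9] from the eigenvectors of one matrix. Step 5 of the algorithm asks for real weights under which that matrix has distinct real eigenvalues. Almost all weights will do when there is no noise. With noisy data, the authors of [13] met complex eigenvalues more often as the number $F$ of terms grew, and they advised trying several weight vectors. We prove that very little noise can defeat all weight vectors at once, even when the model is far from violating the identifiability conditions. We also prove that, apart from logarithms, less noise cannot do so.

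Section 2 contains two propositions about matrices, and §3 describes the models. Section 4 treats a random model with $K$ slabs and independent normal noise. There, weights fixed in advance fail at a standard deviation near $F^{-2}$, and the best weights last until about $KF^{-2}$. In §5 we construct noise of Frobenius norm about $F^{-1}$ and spectral norm about $F^{-3/2}$ that defeats every real pencil, including those that do not contain the sum of the slabs. Section 6 shows that random real weights attain the Frobenius limit and that random complex weights exceed it. Earlier work is compared with ours in §7.

A bound for all weights is of interest because the weights may be chosen after the data are seen. The known instability theorem [3] fixes the pencil first and then finds a bad array, so it leaves open whether a search among pencils is a remedy. The examples below apply to every such search, whatever its cost.

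## 2. Eigenvalues of perturbed matrices.

The first proposition of this section guarantees distinct eigenvalues and accurate eigenvectors. The second guarantees a nonreal eigenvalue.

We write $|\cdot|$ for the square root of the sum of squared moduli of the entries of a vector, matrix, or array, and $\|\cdot\|$ for the spectral norm of a matrix. The coordinate vectors are $e_f$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $F\ge2$.

**PROPOSITION 2.1.** *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_F)$ have distinct complex diagonal elements. Put $g_f=\min_{h\ne f}|\lambda_f-\lambda_h|$ and $\Omega=\{z\in\mathbb C:|z-\lambda_f|\ge g_f/2\text{ for all }f\}$. Suppose that $\tau\le1/3$ and that the matrix $N$ satisfies*

$$\sum_{h,l}\frac{|N[h,l]|^2}{|z-\lambda_h|\,|z-\lambda_l|}\le\tau^2,\qquad z\in\Omega. \tag{1}$$

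*Then $\Lambda+N$ has $F$ distinct eigenvalues, with eigenvectors $x_f$ such that $|x_f-e_f|\le2\tau$. If $\Lambda$ and $N$ are real, so are the eigenvalues.*

*Proof.* The open discs $|z-\lambda_f|<g_f/2$ are disjoint, and their boundaries lie in $\Omega$. For $z\in\Omega$, let $W$ be a diagonal square root of $(zI-\Lambda)^{-1}$, and put $Q=WNW$. By (1), $\|Q\|\le\tau$. Hence

$$zI-\Lambda-tN=W^{-1}(I-tQ)W^{-1}$$

is nonsingular for $0\le t\le1$. By continuity in $t$, each disc contains exactly one eigenvalue of $\Lambda+N$. In the real case this eigenvalue must equal its conjugate.

On the boundary of disc $f$ we have $\|W\|^2=2/g_f$. The resolvents of $\Lambda+N$ and $\Lambda$ differ there by $W\{(I-Q)^{-1}-I\}W$, whose norm is at most $4\tau/g_f$. Integration around the circle shows that the spectral projector $P_f$ satisfies $\|P_f-e_fe_f^T\|\le2\tau<1$. Take $x_f=P_fe_f$. □

**PROPOSITION 2.2.** *Let $0<a_0\le1$ and $\zeta=a_0^2/10$. Let*

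$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X_0=J\oplus S,\qquad Z_0=\operatorname{diag}(a,a')\oplus0,$$

*where $S$ is diagonal with diagonal elements $\pm1$ and $a,a'\in[a_0,1]$. If $X$ and $Z$ are real, $|X-X_0|\le\zeta$, and $|Z-Z_0|\le\zeta$, then $X$ is nonsingular and $X^{-1}Z$ has a nonreal eigenvalue.*

*Proof.* Since $X_0$ is orthogonal, $\|X^{-1}\|\le1/(1-\zeta)$ and $|X^{-1}-X_0^{-1}|\le\zeta/(1-\zeta)$. Put $T=X^{-1}Z$ and $T_0=X_0^{-1}Z_0$. Then $|T-T_0|\le2\zeta/(1-\zeta)\le a_0^2/4$. Also $|T_0|\le\sqrt2$ and $\operatorname{tr}T_0^2=-2aa'$. Therefore

$$\operatorname{tr}T^2\le-2a_0^2+\sqrt2\,a_0^2/2+a_0^4/16<0,$$

which is impossible if all the eigenvalues of $T$ are real. □

## 3. Models and weights.

In this section we state quantitative identifiability conditions and put the algorithm in a form to which §2 applies.

The data form a real $F$-by-$F$-by-$K$ array $Y=\mu+E$, where $E$ is noise and

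$$\mu=\sum_{f=1}^F\alpha_f\times\beta_f\times\gamma_f .$$

The three sets of vectors are the columns of $A$, $B$, and $\Gamma$. For a $K$-vector $w$, let $Y(w)=\sum_kw[k]Y_k$ be the weighted sum of the slabs $Y_k=Y[,,k]$. Thus $\mu(w)=AD(w)B^T$ with $D(w)=\operatorname{diag}(\gamma_f^Tw)$. The spectral norm of an array is $\|E\|=\max\|E(w)\|$, the maximum being over real unit vectors. Put $v=\mathbf 1_K/\sqrt K$.

We use the following *regularity conditions*, with parameters $\kappa\ge1$ and $0<\delta\le1$:

(RC1) The matrices $A$, $B$, $A^{-1}$, and $B^{-1}$ have spectral norm at most $\kappa$.

(RC2) For every $f$, $|\gamma_f|\le\kappa$ and $v^T\gamma_f\ge1/\kappa$.

(RC3) The sine of the angle between any two columns of $\Gamma$ is at least $\delta$.

In the terminology of [13], RC1 quantifies IC1 and IC2, and RC3 quantifies IC3. Condition RC2 fixes the scale and quantifies the positivity in PC3.

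For arrays of this shape, the matrix examined in step 5 of [13] is similar to a multiple of

$$\theta(w)=Y(w)Y(v)^{-1},$$

and the estimated columns of $A$ are the eigenvectors of $\theta(w)$. We say that $w$ *succeeds with error $t$* if two things hold. First, $\theta(w)$ has $F$ distinct eigenvalues, which are real if $w$ is real. Second, the eigenvectors can be numbered so that the sine of the angle between the $f$th one and $\alpha_f$ is at most $t$ for every $f$.

Put $E'_k=A^{-1}E_kB^{-T}$, $c_f=\gamma_f/(v^T\gamma_f)$, and $\Lambda(w)=\operatorname{diag}(c_f^Tw)$. Because $D(w)=\Lambda(w)D(v)$,

$$\begin{aligned}\theta(w)&=A\{\Lambda(w)+N(w)\}A^{-1},\\ N(w)&=\{E'(w)-\Lambda(w)E'(v)\}\{D(v)+E'(v)\}^{-1}.\end{aligned} \tag{2}$$

The regularity conditions give $1\le|c_f|\le\kappa^2$ and $|c_f-c_h|\ge\delta$ for $f\ne h$. Whenever Proposition 2.1 applies to $\Lambda(w)+N(w)$, the vector $w$ succeeds with error $2\kappa^2\tau$.

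Other algorithms replace $v$ by a second weight vector. We call a two-dimensional subspace of $\mathbb R^K$ a *plane*. A plane is *blocked* if $Y(q)Y(p)^{-1}$ has a nonreal eigenvalue for every basis $p,q$ of the plane with $Y(p)$ nonsingular. It suffices to exhibit one such basis, since the existence of a nonreal projective root of the binary form $\det Y(sp+tq)$ does not depend on the basis.

Continuing in complex arithmetic does not repair a blocked plane. Two conjugate eigenvectors make equal angles with every real vector. When $A$ is orthogonal, they therefore cannot make angles below $45^\circ$ with two different columns of $A$.

In the *uniform model*, $A$ and $B$ are fixed orthogonal matrices and the entries of $\Gamma$ are independent and uniform on $[1,2]$. Then $\mu/\sqrt K$ satisfies RC1 and RC2 with $\kappa=2$. The cosine between two columns of $\Gamma$ concentrates at $27/28$. Hoeffding's inequality and a union bound thus give RC3 with $\delta=1/5$, with probability tending to 1 as $F\to\infty$, provided that $K\ge C\log F$ for a large enough $C$. Rescaling $Y$ does not change $\theta(w)$.

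## 4. The threshold for normal noise.

This section concerns independent normal noise, the kind used in the simulations of [13]. The first two parts of Theorem 4.1 locate the threshold for the best weights within a factor of order $\log^3F$. The third part covers the practice of trying each slab in turn. Let $G$ be an array of independent standard normal variables, independent of $\Gamma$.

**THEOREM 4.1.** *There is an absolute constant $C$ with the following property. Let $\mu$ follow the uniform model with $C\log F\le K\le F$, and let $E=\sigma G$. Each statement below holds with probability tending to 1 as $F\to\infty$.*

1. *If $CK\log F/F^2\le\sigma\le1/(3F\log^3F)$, then $\theta(w)$ has a nonreal eigenvalue for every real $w$ that is not a multiple of $v$. Hence step 5 is impossible.*

2. *If $\sigma\le K/(F^2\log^2F)$, then some real $w$ succeeds with error $C\sigma F^2\log^{3/2}F/K$, which tends to zero.*

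3. *If $C\log F/F^2\le\sigma\le1/(3F\log^3F)$, then step 5 fails for every member of a given list of at most $F$ real weight vectors chosen independently of $\Gamma$ and $G$.*

The interval in part 1 is nonempty for large $F$ whenever $K\le F/\log^5F$.

*Proof.* By the orthogonal invariance of $G$, we may take $A=B=I$.

Call an orthonormal pair $(u,w)$ a *frame* if $w^Tv=0$ and $u^Tv\ge0$. Every plane has a frame. By the usual volume bound, for large $n$ any set of frames contains an $n^{-4}$-net of itself with at most

$$(1+2\sqrt2\,n^4)^{2K}\le n^{9K} \tag{3}$$

members.

The planes containing $v$ have frames $(v,w)$. We apply Lemma 4.2 below with $n=F$ and $\rho=1/3$. For these frames, the numbers $a_h$ of the lemma are at least $\sqrt K/(1+3\sqrt K/2)>1/3$, so its first alternative never occurs. By (3), all planes containing $v$ are blocked except with probability $F^{9K}\exp(-c_0F^2\sigma)$. This tends to zero under the hypothesis of part 1. Multiples of $v$ give scalar matrices, so part 1 follows. For part 3, the same argument gives the bound $F\exp(-c_0F^2\sigma)$.

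For part 2 we use the device of Bang [2]. Choose signs $s_{fh}$ that maximize the length of

$$w_0=\sum_{f<h}s_{fh}(c_f-c_h).$$

Reversing one sign cannot increase the length. Therefore, when RC3 holds with $\delta=1/5$,

$$s_{fh}(c_f-c_h)^Tw_0\ge|c_f-c_h|^2\ge1/25 .$$

We can write $w_0=\sum_f\nu_f(c_f-v)$ with $|\nu_f|<F$, because the coefficients of the $c_f$ sum to zero. Moreover,

$$c_f-v=(I-vv^T)(\gamma_f-\mathbb E\gamma_f)/(v^T\gamma_f),\qquad v^T\gamma_f\ge\sqrt K .$$

A $K$-by-$F$ matrix of independent centered entries bounded by 1, with $K\le F$, has spectral norm at most $C\sqrt F$ except with probability $2e^{-F}$ [17, Thm. 4.4.5]. Hence $|w_0|\le CF^2/\sqrt K$. For $w=w_0/|w_0|$, the real numbers $\lambda_f=c_f^Tw$ are thus separated by at least $g=c\sqrt K/F^2$. It follows that $\sum_h|z-\lambda_h|^{-1}\le C\log F/g$ on $\Omega$.

Since $w$ is independent of $G$, all entries of $E(w)$ and $E(v)$ have magnitude at most $C\sigma\sqrt{\log F}$ with probability tending to 1. The absolute column sums of $E(v)$ then tend to zero, so those of $\{D(v)+E(v)\}^{-1}$ are at most $2/\sqrt K$. By (2), the entries of $N(w)$ have magnitude at most $C\sigma\sqrt{(\log F)/K}$. Thus (1) holds with $\tau=C\sigma F^2\log^{3/2}F/K$, and Proposition 2.1 gives part 2. □

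The lemma shows that a fixed plane, together with its neighbors, is blocked with a probability close enough to 1 for a union bound. It is stated for general frames because §5 needs them.

**LEMMA 4.2.** *There are positive absolute constants $C_0$, $c_0$, and $n_0$ for which the following holds. Let $Y=\mu+\sigma G$, where $\mu$ follows the uniform model with $n\ge n_0$ terms, $A=B=I$, and $2\le K\le n$. Suppose that $0<\rho\le1$ and*

$$C_0\log n/n^2\le\sigma\le\rho/(n\log^3n).$$

*Fix a frame $(u,w)$, and put*

$$m=\tfrac32u^T\mathbf 1_K,\qquad y=u/(1+m),\qquad p_h=(a_h,b_h)=(y^T\gamma_h,\,w^T\gamma_h).$$

*Outside an event of probability at most $\exp(-c_0n^2\sigma)$, either $|p_h|<\rho$ for some $h$, or every plane having a frame within $n^{-4}$ of $(u,w)$ is blocked.*

*Proof.* The noiseless eigenvalues of the pencil are the independent variables $\lambda_h=b_h/a_h$. We find many nearly tied pairs among them, and then one pair to which Proposition 2.2 applies.

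*Step 1: the distribution of $\lambda_h$.* The vector $\xi=(u^T\gamma_h-m,\,w^T\gamma_h)$ has mean zero and covariance $I/12$. Its density $\varphi$ is log-concave, being a marginal of the uniform density on a cube. Every such density on $\mathbb R^2$ is bounded above by an absolute constant, and is bounded below by an absolute constant $c$ on a fixed neighborhood of the origin [14, Thm. 5.14]. Fix $0<a_0\le1/2$ so that this neighborhood contains the square $[-2a_0,2a_0]^2$, and put $\zeta=a_0^2/10$.

The convex set $\{\varphi\ge c/e\}$ contains the square and has area at most $e/c$, so its diameter is bounded. Concavity of $\log\varphi$ along rays now gives $\varphi(\xi)\le Ce^{-c|\xi|}$.

The pair $(\xi_1,\lambda_h)$ has density $|a|\varphi(\xi_1,\lambda a)$, where $a=(m+\xi_1)/(1+m)$. We always have $|a|\le1+|\xi_1|$, and $a\in[a_0,1]$ when $\xi_1\in[a_0,2a_0]$. Consequently, for an interval $T$ of length $s$,

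$$\begin{aligned}&\Pr(\lambda_h\in T)\le Cs,\\ &\Pr(\lambda_h\in T,\ a_0\le a_h\le1)\ge cs\qquad\text{if }T\subset[0,a_0].\end{aligned} \tag{4}$$

*Step 2: many close pairs.* Divide the line into *cells* $[j/n,(j+1)/n)$, and put $s=\zeta\sigma/4$. In the middle third of each cell contained in $[0,a_0]$, mark at least $1/(6ns)$ disjoint intervals of length $s$. Call such a cell *paired* if it contains exactly two of the $\lambda_h$, these lie in the same marked interval, and both have $a_h\in[a_0,1]$.

Suppose for the moment that the number of columns of $\Gamma$ is Poisson with mean $n$. The cells are then independent. By (4), each of the $\lfloor a_0n\rfloor$ cells in $[0,a_0]$ is paired with probability at least

$$\frac1{6ns}\cdot\frac{(cns)^2}{2}\,e^{-C}\ge c'n\sigma .$$

The expected number of paired cells is therefore at least $2M$, where $M=\lfloor c_1n^2\sigma\rfloor$ and $c_1$ is absolute. We have $M\le n$, and we choose $C_0$ so that $M\ge8\log n$. By Chernoff's bound, fewer than $M$ cells are paired with probability at most $e^{-M/4}$. Conditioning on having exactly $n$ columns multiplies this probability by at most $3\sqrt n$. So in the actual model there are at least $M$ paired cells, except with probability $e^{-M/8}$.

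Select the first $M$ of them. For a selected cell $j$, let $\pi_j$ be its pair of indices, and let $z_j$ be the smaller of its two values of $\lambda_h$.

*Step 3: the other eigenvalues.* By (4), the number of $\lambda_h$ in $M$ specified cells is binomial with mean at most $CM$. It exceeds $3M\log n$ with probability at most $\exp(CM-3M\log n)$. There are at most $(4n)^M$ choices of $M$ cells in $[-1,2]$. Hence, except with probability $e^{-M}$, every such choice contains at most $3M\log n$ of the $\lambda_h$.

Put $r_{jh}=1/\min(1,|\lambda_h-z_j|)$ for $h\notin\pi_j$, and $r_{jh}=0$ for $h\in\pi_j$. If $\lambda_h$ lies in cell $j+i$ with $1\le|i|\le n$, then $r_{jh}\le3n/|i|$, because $z_j$ is in a middle third. If $|i|>n$, then $r_{jh}=1$. Applying the preceding count to each translate of the selected cells gives

$$\sum_j\sum_hr_{jh}\le Mn+\sum_{1\le|i|\le n}\frac{3n}{|i|}\,3M\log n\le CMn\log^2n .$$

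Similarly, $\sum_jr_{jh}\le M+\sum_{1\le|i|\le n}3n/|i|$ for each $h$. Retain the $\lceil M/2\rceil$ selected cells with the smallest sums $\sum_hr_{jh}$. From now on $j$ ranges over these cells. With $R=Cn\log^2n$,

$$\sum_hr_{jh}\le R\quad\text{for every }j,\qquad\sum_jr_{jh}\le R\quad\text{for every }h. \tag{5}$$

Assume that $|p_h|\ge\rho$ for all $h$. Put $x_j=w-z_jy$ and $d_{jh}=\gamma_h^Tx_j=a_h(\lambda_h-z_j)$. Since $|a_h|=|p_h|(1+\lambda_h^2)^{-1/2}$ and $|z_j|\le1$,

$$|d_{jh}|\ge\frac{\rho|\lambda_h-z_j|}{2+|\lambda_h-z_j|}\ge\frac{\rho}{3r_{jh}},\qquad h\notin\pi_j .$$

Define $\omega_{jh}=1$ for $h\in\pi_j$ and $\omega_{jh}=\sigma/|d_{jh}|$ otherwise. Let $\varepsilon=3\sigma R/\rho$, so that $\varepsilon\le C/\log n\le1$. Then (5) gives

$$\sum_{h\notin\pi_j}\omega_{jh}\le\varepsilon\quad\text{for every }j,\qquad\sum_{j:\,h\notin\pi_j}\omega_{jh}\le\varepsilon\quad\text{for every }h. \tag{6}$$

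*Step 4: the noise.* Everything so far depends only on $\Gamma$, on which we now condition. The variables $\chi_{hl}=G(u)[h,l]^2+G(w)[h,l]^2$ are independent and chi-squared with two degrees of freedom, and $G(x_j)[h,l]^2\le2\chi_{hl}$. Put

$$Q_j=\sum_{(h,l)\notin\pi_j\times\pi_j}\omega_{jh}\,\omega_{jl}\,\chi_{hl}.$$

By (6), the coefficients of the $\chi_{hl}$ in $\sum_jQ_j$ total at most $5M\varepsilon$, and none exceeds $2\varepsilon$. For $0\le t\le1/4$ we have $\mathbb Ee^{t\chi_{hl}}=(1-2t)^{-1}\le e^{4t}$. Hence

$$\mathbb E\exp\Big(\sum_jQ_j/(8\varepsilon)\Big)\le e^{5M/2},$$

and $\sum_jQ_j\le32M\varepsilon$ except with probability $e^{-M}$.

The pairs $\pi_j$ are disjoint, so the 2-by-2 blocks $G(x_j)[\pi_j,\pi_j]$ are independent. Their entries are independent centered normal variables with variance $|x_j|^2\in[1,2]$. Each block is therefore within Frobenius distance $\zeta/4$ of $J$ with probability at least an absolute constant $c_2>0$. Except with probability $e^{-cM}$, this happens for at least $c_2M/4$ values of $j$. One of these values has $Q_j\le128\varepsilon/c_2$, and we fix it. We may also assume that $|G(u)|\le2n$ and $|G|\le2n\sqrt K$, since each inequality fails with probability at most $e^{-n^2/2}$.

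*Step 5: a nonreal eigenvalue.* List the two indices of $\pi_j$ first, and put

$$W=\operatorname{diag}(\omega_{jh}^{1/2}),\qquad X=\sigma^{-1}WY(x_j)W,\qquad Z=WY(y)W .$$

The contribution of $\mu$ to $X$ is diagonal. Its elements are $\pm1$ outside $\pi_j$. On $\pi_j$, one element is zero and the other has magnitude at most $\zeta/4$. The contribution of the noise is $WG(x_j)W$. So, for a matrix $X_0$ as in Proposition 2.2,

$$|X-X_0|\le\zeta/4+\zeta/4+\sqrt{2Q_j}.$$

The contribution of $\mu$ to $Z$ has diagonal elements $a_h\in[a_0,1]$ on $\pi_j$, and these define $Z_0$. Its other diagonal elements have magnitude $\sigma/|\lambda_h-z_j|\le\sigma r_{jh}$. Since $\|W\|\le1$,

$$|Z-Z_0|\le\sigma R+2n\sigma .$$

For large $n$, both bounds are less than $3\zeta/4$.

Now let $(u',w')$ be a frame within $n^{-4}$ of $(u,w)$. Keeping $W$ fixed, replace $y$ by $y'=u'/(1+m)$ and $x_j$ by $x'=w'-z_jy'$. Because $|Y|\le3n$ and $\sigma\ge n^{-2}$, neither $X$ nor $Z$ changes by more than $6/n$. Proposition 2.2 still applies. The new matrix $X^{-1}Z$ is similar to $\sigma Y(x')^{-1}Y(y')$, so the plane spanned by $u'$ and $w'$ is blocked.

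The exceptional probabilities total at most $Ce^{-cM}\le\exp(-c_0n^2\sigma)$. □

## 5. An array for which every plane is blocked.

Theorem 4.1 concerns planes containing $v$. A general plane can be orthogonal to several columns of $\Gamma$, and then Lemma 4.2 gives no information. We remove this difficulty by using many independent diagonal blocks.

**THEOREM 5.1.** *For every sufficiently large $F$, there is a model with $K\le C\log F$ slabs, $A=B=I$, and positive $\Gamma$ that satisfies* RC1–RC3 *with $\kappa=2$ and $\delta=1/5$, and there is an array $E$ with*

$$|E|\le\frac{C\log^{5/2}F}{F},\qquad\|E\|\le\frac{C\log^2F}{F^{3/2}},$$

*such that $Y=\mu+E$ has the following property. For all linearly independent $p,q\in\mathbb R^K$, either $Y(p)$ is singular or $Y(q)Y(p)^{-1}$ has a nonreal eigenvalue.*

*Proof.* Take the uniform model with $A=B=I$ and $K=\lceil C\log F\rceil$, where $C$ is large enough for RC3 as in §3. Put

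$$L=40K,\qquad n=\lfloor F/L\rfloor,\qquad\rho=n^{-2/3},\qquad\sigma=\max(C_0,1/c_0)\,\frac{\log n}{n^2}.$$

Choose $L$ disjoint groups of $n$ indices. Let the entries $E[h,l,k]$ be independent centered normal variables with standard deviation $\sigma$ when $h$ and $l$ are in the same group, and zero otherwise. The slabs of $Y$ are block diagonal. The $L$ blocks belonging to the groups are independent, and each satisfies the hypotheses of Lemma 4.2 when $F$ is large. A plane that is blocked for one of them is blocked for $Y$.

Fix a frame and a group. By step 1 of the lemma, the density of $p_h$ is at most $C(1+m)\le C\sqrt K$. The group therefore fails to block all planes with frames within $n^{-4}$ of the given one with probability at most

$$Cn\sqrt K\rho^2+n^{-1}\le n^{-1/4}.$$

All $L$ groups fail with probability at most $n^{-10K}$. A union bound over the net in (3) shows that every plane is blocked, except with probability $n^{-K}$.

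It remains to bound the noise. With probability tending to 1, $|E|\le2\sigma n\sqrt{KL}$. The spectral norm of a block is at most four times the maximum of its trilinear form over $1/4$-nets of the three unit spheres. The nets can be chosen to give at most $9^{3n}$ triples, so this norm is at most $C\sigma\sqrt n$ except with probability $e^{-n}$. Since $\|E\|$ is the largest of the norms of the blocks, $\|E\|\le C\sigma\sqrt n$ with probability tending to 1.

Choose an outcome for which all of these statements and RC3 hold, and divide $\mu$ and $E$ by $\sqrt K$. Since $n\ge cF/\log F$, the stated bounds follow. □

## 6. Random weights.

We now show that the example of §5 is extremal apart from logarithms. Random real weights can leave eigenvalue gaps of order $F^{-2}$, so a comparison of $|E|$ with the smallest gap does not suffice. Proposition 2.1 does better because most of the noise cannot be aimed at the pairs that the weights will happen to bring close together.

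**THEOREM 6.1.** *Assume* RC1–RC3, *with any $K$, and let $E$ be fixed. There is a constant $C_\kappa$, depending only on $\kappa$, for which the following statements hold.*

1. *If $w$ is a standard real normal vector and $t=C_\kappa|E|F\log F/\delta\le1$, then $w$ succeeds with error $t$ with probability at least $0.9$.*

2. *If $w$ is a standard complex normal vector and $t=C_\kappa|E|F^{1/4}\log F/\delta\le1$, then $w$ succeeds with error $t$ with probability at least $0.9$.*

*Proof.* We have $|E'|\le\kappa^2|E|$. If $C_\kappa$ is large, the inverse in (2) exists and has spectral norm at most $2\kappa$. The matrix $N(w)$ is linear in $w$, so it defines a real array $N$, and

$$|N|\le2\kappa(1+\kappa^2)|E'|\le\delta/4 .$$

Add the fiber $N[f,f,\cdot]$ to $c_f$ for every $f$, and remove it from $N$. This does not change $\Lambda(w)+N(w)$. Now $N(w)$ has zero diagonal and $|c_h-c_l|\ge\delta/2$.

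Put $\Delta_{hl}=|(c_h-c_l)^Tw|$ and $g=\delta/(50F^2)$. Each $\Delta_{hl}$ with $h\neq l$ is the modulus of a centered normal variable with standard deviation at least $\delta/2$. In both the real and the complex case, $\Pr(\Delta_{hl}<g)\le2g/\delta$. Let $\mathcal A$ be the event that, for all $h\ne l$,

$$\Delta_{hl}\ge g\qquad\text{and}\qquad|N(w)[h,l]|^2\le C\,|N[h,l,\cdot]|^2\log F .$$

For a suitable $C$, union bounds give $\Pr(\mathcal A)\ge0.96$.

For $z\in\Omega$, the triangle inequality gives

$$\frac1{|z-\lambda_h||z-\lambda_l|}\le\frac1{\Delta_{hl}}\left(\frac1{|z-\lambda_h|}+\frac1{|z-\lambda_l|}\right)\le\frac2{\Delta_{hl}}\left(\frac1{g_h}+\frac1{g_l}\right).$$

On $\mathcal A$, therefore, (1) holds with

$$\tau^2=C\log F\sum_{h\ne l}|N[h,l,\cdot]|^2\left(\frac1{\Delta_{hl}\,g_h}+\frac1{\Delta_{hl}\,g_l}\right). \tag{7}$$

In the real case, $\Delta_{hl}$ has density at most $C/\delta$. Splitting the integral at $\delta$ gives $\mathbb E[\Delta_{hl}^{-1};\mathcal A]\le C\log F/\delta$. Since $g_h\ge g$ on $\mathcal A$, (7) yields

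$$\mathbb E[\tau^2;\mathcal A]\le C|N|^2F^2\log^2F/\delta^2 .$$

In the complex case, the density of $\Delta_{hl}$ at $r$ is at most $Cr/\delta^2$, so $\mathbb E[\Delta_{hl}^{-2};\mathcal A]\le C\log F/\delta^2$. We also have

$$\frac2{\Delta_{hl}\,g_h}\le\frac{\sqrt F}{\Delta_{hl}^2}+\frac1{\sqrt F\,g_h^2}\le\frac{\sqrt F}{\Delta_{hl}^2}+\frac1{\sqrt F}\sum_{f\ne h}\frac1{\Delta_{hf}^2}.$$

Hence (7) yields

$$\mathbb E[\tau^2;\mathcal A]\le C|N|^2\sqrt F\log^2F/\delta^2 .$$

In either case, if $C_\kappa$ is large, Markov's inequality shows that with probability at least $0.9$ the event $\mathcal A$ occurs and $\tau\le t/(3\kappa^2)$. Proposition 2.1 and (2) complete the proof. □

**COROLLARY 6.2.** *Consider all $K$ and all $F$-by-$F$-by-$K$ models satisfying* RC1–RC3 *with $\kappa=2$ and $\delta=1/5$. Let $\varepsilon_F$ be the infimum of $|E|$ over these models and over all noise arrays for which step 5 is impossible. Then, for large $F$,*

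$$\frac{c}{F\log F}\le\varepsilon_F\le\frac{C\log^{5/2}F}{F}.$$

*The same bounds hold if every plane is required to be blocked. If the noise is measured by $\|E\|$ and $K$ is restricted to at most $C\log F$, with $C$ as in Theorem 5.1, then both infima lie between constant multiples of $(F\log F)^{-3/2}$ and $F^{-3/2}\log^2F$.*

*Proof.* Theorem 5.1 gives the upper bounds. Part 1 of Theorem 6.1 gives the lower bounds, where for the spectral norm we use $|E|\le\sqrt{FK}\,\|E\|$. □

By part 2 of Theorem 6.1, a random complex weight vector decomposes the array of Theorem 5.1 with error $O(F^{-3/4}\log^{7/2}F)$, with probability at least $0.9$. That array therefore determines the columns of $A$ accurately, and one eigendecomposition can find them. The failure is caused by the restriction to real weights.

## 7. Discussion.

It is well known that small eigenvalue gaps harm this decomposition; see, for example, Anandkumar et al. [1]. We compare our results first with earlier negative results and then with earlier guarantees, and we end with their limits.

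The closest negative result is that of Beltrán, Breiding, and Vannieuwenhoven [3]. They prove that an algorithm using a fixed projection to two slabs is numerically unstable on an open set of arrays. They also prove that a model with two slabs and random third-way vectors has a condition number of order at least $F^2$ with probability bounded away from zero. The near ties behind their bound are the ones counted in step 2 of Lemma 4.2. Evert, Vandecappelle, and De Lathauwer [7] note that the eigenvalues of any pencil can be viewed as $F$ points on a circle, which forces a gap of order at most $1/F$. They respond by combining many pencils. Neither paper produces a single noise array that defeats all pencils, and we know of no earlier determination of the noise needed to do so. Theorem 5.1 applies in particular to weights taken from singular vectors of the data, as proposed by Sanchez and Kowalski [15].

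On the positive side, Goyal, Vempala, and Xiao [8] and Bhaskara et al. [4] prove tolerance of inverse polynomial noise. Evert and De Lathauwer [6] give deterministic guarantees in terms of the eigenvalue gaps of pencils. For symmetric slabs with orthogonal factors, the gap-dependent bound of He and Kressner [10, Thm. 6 of the arXiv version] is informative when $|E|$ is below a multiple of $\delta/(\sqrt K F^2)$. Theorem 6.1 allows $\delta/(F\log F)$, needs no symmetry, and has the best possible power of $F$. Random complex weights were used by Ehler et al. [5] and by He, Kressner, and Plestenjak [11]. Our addition is the proof that their worst-case tolerance exceeds that of the best real weights by a power of $F$. The resolvent argument in Proposition 2.1 is a classical technique [12], as are Poissonization and union bounds over nets.

Our negative results are asymptotic, and their constants are too large to account numerically for the experiments with $F\le4$ in [13]. The weights in part 2 of Theorem 4.1 are built from the unknown $\Gamma$, so they establish sharpness without providing an algorithm. The exponent $3/2$ for the spectral norm is shown to be sharp only for logarithmically many slabs, and we do not claim that the exponent $1/4$ for complex weights is sharp. Finally, the examples concern a single real pencil. They do not restrict the sums of powers used by Sands and Young [16], the recursive method of [7], or subsequent least-squares iterations.
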